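\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ZKL}{Z_{\mathtt{KL}}}
\newcommand{\KL}{\mathbb{D}_{\mathtt{KL}}(P_1\|P_\infty)}
\newcommand{\seeapp}{\begin{proof}See Appendix~\ref{app}.\end{proof}}

\title{Diffusion-Based Detection with Inexact Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion-based hypothesis tests and stopping rules weight two score functions by a trained matrix-valued function. Their theory assumes exact scores, and even then they need not match the likelihood ratio. In this paper, we ask how the best achievable performance changes when the scores are estimated, and we find that generic errors remove the gap. In dimension at least three, for almost every pair of analytic score networks, accurate or not, the optimal detection rate equals the Kullback--Leibler divergence. The cause is that the errors are not gradient fields. We characterize the analytic estimates for which this mechanism operates, and we determine the exact range of the detection statistic for generic smooth estimates. We show that the bound on the dimension is sharp and that, for errors of size $\epsilon$, the gap closes when the weight matrix exceeds order $1/\epsilon$. A Gaussian example is solved in closed form.
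\end{abstract}

\section{Introduction}

Hypothesis testing and change-point detection both require a decision between a null distribution $P_\infty$ and an alternative $P_1$. When the densities are available, the log-likelihood ratio (LLR) $\ZKL=\log(p_1/p_\infty)$ yields the optimal test and the optimal stopping rule \citep{np,moustakides}. When only the scores $\nabla\log p_\infty$ and $\nabla\log p_1$ are available, a difference of Hyv\"arinen scores can take its place, usually at some cost in power \citep{wu22,wu23}.

\citet{mbt} reduce this cost by weighting the scores with a \emph{diffusion matrix function} $m:\R^d\to\R^{d\times w}$, which they train for detection. Their statistic $Z_m$ can be made equal to $\ZKL$ for Gaussians with a common covariance. They also give a pair of Gaussians for which no regular $m$ achieves equality. All of this assumes exact scores. Scores obtained by score matching \citep{hyvarinen} are only estimates, and the output of a score network is typically not the gradient of any function. We therefore ask: \emph{how well does the best $m$ perform when the scores are wrong?}

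One might expect the answer to be the exact-score optimum minus a penalty for the error. We show that for $d\ge3$ and generic errors it is the performance of the LLR, which can be strictly better than the exact-score optimum.

The reason is a conservation law. With exact scores, $\sqrt{p_\infty p_1}\,Z_m$ is the divergence of a vector field, so it integrates to zero for every regular $m$. The LLR usually violates this identity. Errors with nonzero curl destroy the identity, however small they are, and in dimension three or more they generically leave no other integral constraint in its place. The matrix $m$ can then use the errors to build an essentially arbitrary statistic.

\paragraph{Related Work}

The diffusion divergence is due to \citet{barp}, and \citet{altamirano} used it for Bayesian change detection. The closest work to ours is \citet{mbt}, whose statistic and objectives we adopt.

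\citet{zhou} analyze the score-based stopping rule with estimated scores and $m=I$. Their delay bound involves the Fisher divergence minus an error term. Two other methods seek likelihood-level performance by changing the statistic. \citet{lpa} combine unnormalized densities with unbiased estimates of the log-ratio of the normalizing constants. \citet{di} integrate the exact scores of smoothed empirical distributions over noise levels. We keep the diffusion statistic and obtain the optimal rate with no assumption on the accuracy of the scores. Non-gradient score errors have been studied in generative modeling, where they can be invisible to the sampler \citep{horvat,khelifa}.

Our method is an instance of the principle of \citet[Section~2.3.8]{gromov} that a generic underdetermined linear differential operator has a right inverse which is itself a differential operator. We also adapt the classical argument that the iterated brackets of generic vector fields span every direction \citep{lobry}. Our problem has a further constraint: the unknown $mm^T$ must be positive semidefinite. This constraint produces both the dimension threshold and the sign conditions below. We prove the versions of these tools that we need.

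\paragraph{Summary of Contributions}
\begin{enumerate}
\item We call a pair of estimates \emph{flexible} if, roughly, $Z_m$ can be prescribed at will by a local formula. An analytic pair is flexible exactly when no pointwise affine combination of the two estimates is locally a score (Theorem~\ref{thm:dichotomy}). For $d\ge3$, almost every pair of analytic score networks is flexible (Theorem~\ref{thm:networks}).
\item For generic smooth estimates and $d\ge3$, the range of $m\mapsto Z_m$ over smooth invertible $m$ consists of all smooth functions, subject only to sign conditions at isolated points (Theorem~\ref{thm:range}).
\item For flexible estimates, the optimal values of both detection objectives are Kullback--Leibler divergences (Theorem~\ref{thm:optimal}). For change-point detection, a generic error in one of the two scores suffices (Theorem~\ref{thm:one}). Arbitrarily accurate estimates permit $Z_m=\ZKL$ everywhere (Theorem~\ref{thm:exact}).
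\item We establish two sharp limits. For errors of size $\epsilon$, the transition to the optimal rate occurs at $\|m\|$ of order $1/\epsilon$ (Theorem~\ref{thm:threshold}). For $d\le2$, a gap can persist under all small errors (Theorem~\ref{thm:plane}).
\end{enumerate}
These results concern the population optimum over $m$. The optimal matrices are constructed from $\ZKL$, and we make no claim about the number of samples needed to learn them.

\paragraph{Organization of Paper}
Section~\ref{sec:background} defines diffusion-based detection with estimated scores. Section~\ref{sec:range} studies the range of the statistic, and Section~\ref{sec:opt} studies the optimization of $m$. Section~\ref{sec:example} solves a Gaussian example. Appendix~\ref{app} contains the proofs.

Smooth means $C^\infty$, and ``almost every'' refers to Lebesgue measure. We write $\E_\infty,\E_1$ for expectations under $P_\infty,P_1$, and $\e_1,\dots,\e_d$ for the standard basis.

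\section{Diffusion-Based Detection with Estimated Scores}
\label{sec:background}

The following assumption is in force throughout.

\begin{assumption}
\label{ass}
The distributions $P_\infty\neq P_1$ have smooth positive densities on $\R^d$, and both Kullback--Leibler divergences between them are finite.
\end{assumption}

A \emph{pair of estimates} $s=(s_\infty,s_1)$ is any pair of smooth vector fields on $\R^d$. Its errors, difference and average are
\[
\Delta_i=s_i-\nabla\log p_i\quad(i\in\{\infty,1\}),\qquad a=s_\infty-s_1,\qquad b=\tfrac12(s_\infty+s_1).
\]

\begin{definition}[Diffusion Statistic]
For a $C^1$ function $m:\R^d\to\R^{d\times w}$, let
\[
\mathcal S_m(s_i)=\tfrac12\|m^Ts_i\|^2+\nabla\cdot(mm^Ts_i),\qquad
Z_m=\mathcal S_m(s_\infty)-\mathcal S_m(s_1),\qquad H_m=\|m^Ta\|^2.
\]
\end{definition}

With exact scores, $Z_m$ is the statistic of \citet{mbt}, and $\frac12\E_1[H_m]$ is the diffusion divergence $\mathbb D_m(P_1\|P_\infty)$. For a vector field $u$, let $\T_uv=\nabla\cdot v+u\cdot v$ be the associated Stein operator. Expanding the squares gives
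\begin{equation}
\label{eq:flux}
Z_m=\T_bv\quad\text{and}\quad H_m=a\cdot v,\qquad\text{where } v=mm^Ta.
\end{equation}
Consequently, for every smooth $q>0$,
\begin{equation}
\label{eq:div}
\nabla\cdot(qv)=q\,\big[Z_m-(b-\nabla\log q)\cdot v\big].
\end{equation}
Taking exact scores and $q=\sqrt{p_\infty p_1}$ gives the conservation law of the introduction.

A statistic $Z$ and a threshold $c$ define a test, which rejects the null when $\sum_{j\le n}Z(X_j)\ge c$. They also define a stopping rule, which stops when $Y_n=\max(0,Y_{n-1}+Z(X_n))$, started from $Y_0=0$, reaches $c$. For $Z$ of finite variance under both distributions, the following facts are standard; see \citet[Theorems~4.11--4.13]{mbt}.
\begin{itemize}
\item If $\E_\infty[e^Z]\le1$ and $\E_1[Z]>0$, the average run length is at least $e^c$, and the worst-case average delay is asymptotic to $c/\E_1[Z]$ as $c\to\infty$.
\item If $\E_1[e^{-Z}]\le1$, suitable thresholds give vanishing type I error and a type II error exponent of at least $-\E_\infty[Z]$.
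\end{itemize}

\begin{definition}[Optimal Detection Rate]
A $C^1$ function $m$ is \emph{admissible} if $Z_m$, $H_m$ and $\|mm^Ta\|$ are integrable under $P_\infty$ and $P_1$. We define
\[
\V(s)=\sup\big\{\E_1[Z_m]:\ m\text{ admissible},\ \E_\infty[e^{Z_m}]\le1\big\}.
\]
We write $\V_R(s)$ when $m$ must also have operator norm at most $R$ everywhere.
\end{definition}

With exact scores $\E_1[Z_m]=\mathbb D_m(P_1\|P_\infty)$, so this is the change-point objective of \citet{mbt}. Jensen's inequality gives $\V(s)\le\KL$, which is the rate of the LLR. Every smooth, compactly supported $m$ is admissible, and it also meets the regularity conditions of \citet[Assumption~4.4]{mbt}.

\section{Range of the Diffusion Statistic}
\label{sec:range}

In this section we determine which functions can be written as $Z_m$. The answer depends only on the estimates, so $P_\infty$ and $P_1$ play no role.

\subsection{Flexible Estimates}

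\begin{definition}[Flexibility]
A pair $s$ is \emph{flexible on} an open set $U$ if there is a linear differential operator $\mathcal R$ with smooth coefficients on $U$ such that, for all $f,h\in C^\infty(U)$, the vector field $v=\mathcal R(f,h)$ satisfies
\[
\T_bv=f\qquad\text{and}\qquad a\cdot v=h.
\]
It is \emph{flexible} if this holds for some $U$ whose complement has measure zero.
\end{definition}

Flexibility lets us prescribe $Z_m$ and $H_m$ independently.

\begin{lemma}[Realization]
\label{lem:realize}
Let $s$ be flexible on $U$ and let $k>0$. Let $f,\chi\in C_c^\infty(U)$, where $\chi\ge0$ and $\chi=1$ near the support of $f$. There is a smooth $m:\R^d\to\R^{d\times1}$, vanishing where $\chi=0$, such that $Z_m=f$ on $\R^d$ and $H_m=ke^{-2/\chi}$ where $\chi>0$.
\end{lemma}
\seeapp

Appending zero columns gives the same conclusion for every width $w$.

We next give $\mathcal R$ in closed form. For a vector field $u$ and skew-symmetric matrix fields $M,M'$, write
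\[
(\Omega_u)_{ij}=\partial_iu_j-\partial_ju_i,\qquad
(\K_uM)_i=\sum_j(\partial_j+u_j)M_{ij},\qquad
\langle M,M'\rangle=\sum_{i<j}M_{ij}M'_{ij},
\]
and $|M|^2=\langle M,M\rangle$. Where $a\ne0$, let $\Pi=I-aa^T/\|a\|^2$ and $\Theta_u=\Pi\Omega_u\Pi$. Thus $\Theta_u$ is the curl of $u$ restricted to the hyperplane $a^\perp$. It is always zero when $d\le2$.

\begin{lemma}[Explicit Solution]
\label{lem:explicit}
Let $U$ be an open set on which $a$ does not vanish.
\begin{enumerate}
\item[(a)] Suppose that $\Theta_a$ does not vanish on $U$, and set
\begin{equation}
\label{eq:g}
W=\Theta_a/|\Theta_a|^2,\qquad\lambda=\langle\Omega_b,W\rangle,\qquad g=b-\lambda a.
\end{equation}
If $\Omega_g$ does not vanish on $U$, then $s$ is flexible on $U$, with
\begin{equation}
\label{eq:R}
\mathcal R(f,h)=u+\K_b\big((h-a\cdot u)W\big),\qquad u=\K_g\big((f-\lambda h)\,\Omega_g/|\Omega_g|^2\big).
\end{equation}
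\item[(b)] If $\Theta_a\equiv0$ on $U$ and $\Theta_b$ does not vanish on $U$, then $s$ is flexible on $U$.
\end{enumerate}
\end{lemma}
\seeapp

\subsection{Analytic Estimates}

For analytic estimates there is only one obstruction to flexibility.

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $s_\infty\not\equiv s_1$ be real analytic. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] The pair $s$ is flexible.
\item[(ii)] On some ball there are smooth functions $q>0$ and $\lambda$ such that
$\nabla\log q=(\frac12-\lambda)s_\infty+(\frac12+\lambda)s_1$.
\end{enumerate}
\end{theorem}
\seeapp

Exact scores satisfy (ii), as do estimates obtained by differentiating an energy network. Networks that output the score directly almost never do.

\begin{theorem}[Score Networks]
\label{thm:networks}
Let $d\ge3$. Let $s_\infty,s_1$ be multi-layer perceptrons with separate weights and a common architecture. Suppose that the architecture has at least one hidden layer, biases in every layer, an affine output layer, and an activation that is real analytic and not affine. Then $s$ is flexible for almost every weight vector.

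The pair obtained after any fixed number of gradient steps on real analytic losses is also flexible, for almost every initial weight vector and step size.
\end{theorem}
\seeapp

This covers sigmoid, tanh and softplus networks of any width, trained on empirical score matching losses.

\subsection{Generic Smooth Estimates}

Flexibility ignores a set of measure zero. For generic estimates we can describe the range of $Z_m$ on all of $\R^d$. Fix any pair $s^0$, such as the exact scores, and any smooth function $\omega>0$. We consider
\begin{equation}
\label{eq:perturb}
s_i=s_i^0+\omega\pi_i,\qquad i\in\{\infty,1\},
\end{equation}
where $\pi=(\pi_\infty,\pi_1)$ ranges over the finite-dimensional space of pairs of polynomial vector fields of degree at most $d+2$. Let $\Sigma=\{x:a(x)=0\}$. Let $\Sigma_+$ and $\Sigma_-$ consist of the points of $\Sigma$ at which the symmetric part of the Jacobian of $a$ is positive definite and negative definite, respectively.

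\begin{theorem}[Range]
\label{thm:range}
Let $d\ge3$. For almost every $\pi$, the pair \eqref{eq:perturb} has the following properties.
\begin{enumerate}
\item[(i)] The set $\Sigma$ is discrete, and $s$ is flexible on $\R^d\setminus\Sigma$.
\item[(ii)] A function $f\in C^\infty(\R^d)$ equals $Z_m$ for some smooth, everywhere invertible $m:\R^d\to\R^{d\times d}$ if and only if $f>0$ on $\Sigma_+$ and $f<0$ on $\Sigma_-$.
\item[(iii)] If $s^0$ and $\omega$ are rational functions, and $f$ and its derivatives have polynomial growth, then the $m$ in (ii) can be chosen to have polynomial growth.
\end{enumerate}
\end{theorem}
\seeapp

\section{Optimization of the Diffusion Matrix Function}
\label{sec:opt}

\subsection{Optimality with Inexact Scores}

We now apply these results to detection. The first theorem assumes no relation between the estimates and the distributions.

\begin{theorem}[Optimal Rate and Exponent]
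\label{thm:optimal}
Let $s$ be flexible. For every $P_\infty,P_1$ satisfying Assumption~\ref{ass},
\begin{align*}
\sup\{\E_1[Z_m]:\E_\infty[e^{Z_m}]=1\}&=\KL=\V(s),\\
\sup\{-\E_\infty[Z_m]:\E_1[e^{-Z_m}]=1\}&=\mathbb D_{\mathtt{KL}}(P_\infty\|P_1),
\end{align*}
where both suprema are over smooth, compactly supported $m$.
\end{theorem}
\seeapp

\begin{remark}
The training losses of \citet{mbt} are written in terms of $\mathbb D_m$. With exact scores, $\mathbb D_m(P_1\|P_\infty)$ equals both $\E_1[Z_m]$ and $\frac12\E_1[H_m]$. With flexible estimates, only the first is a valid objective. Indeed, Lemma~\ref{lem:realize} with $f=0$ and $k\to\infty$ gives $\E_1[H_m]\to\infty$ and $\E_\infty[e^{Z_m}]=1$ along stopping rules that never stop.
\end{remark}

Often the null distribution is known and only $s_1$ is estimated. Such a pair satisfies condition (ii) of Theorem~\ref{thm:dichotomy}. The constraint that survives is $\E_\infty[Z_m]\le0$, which the LLR satisfies, and the optimal rate is unchanged.

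\begin{theorem}[One Exact Score]
\label{thm:one}
Let $d\ge3$. Let one estimate be exact, and let the other have the form \eqref{eq:perturb}. For almost every choice of its polynomial, $\V(s)=\KL$.
\end{theorem}
\seeapp

If we drop compact support, the LLR can be recovered exactly. The resulting detectors are then optimal at every batch size and every false alarm level.

\begin{theorem}[Exact Recovery]
\label{thm:exact}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] For every $P_\infty,P_1$ and $\epsilon>0$, there are estimates with $\sup_x\|\Delta_i(x)\|<\epsilon$ for which every smooth function, including $\ZKL$, equals $Z_m$ for some smooth invertible $m$.
\item[(ii)] Let $P_\infty,P_1$ be Gaussians whose covariances have an invertible difference. In \eqref{eq:perturb}, let $s^0$ be exact and $\omega=(1+\|x\|^2)^{-d-2}$. For almost every sufficiently small $\pi$, there is a smooth, invertible and admissible $m$ with $Z_m=\ZKL$.
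\end{enumerate}
\end{theorem}
\seeapp

Part (i) makes no assertion about the growth of $m$ at infinity.

\subsection{Size of the Diffusion Matrix}

We next show that exact scores can be strictly worse, and we quantify the cost of exploiting a small error. Consider distributions for which
\begin{equation}
\label{eq:neg}
\int\sqrt{p_\infty p_1}\;\ZKL\,dx<0.
\end{equation}
Interchanging $P_\infty$ and $P_1$ reverses the sign of the integral. Unless the integral is zero, \eqref{eq:neg} therefore holds for one of the two directions of change.

\begin{theorem}[Upper Bound on the Rate]
\label{thm:gap}
Suppose that \eqref{eq:neg} holds. There are $\gamma,C>0$, depending only on $P_\infty,P_1$, such that for every $s$ and every admissible $m$ with $\E_\infty[e^{Z_m}]\le1$,
\[
\E_1[Z_m]\le\KL-\gamma+C\sum_{i,j\in\{\infty,1\}}\E_j\big[\|m^T\Delta_i\|^2\big].
\]
\end{theorem}
\seeapp

Thus exact scores lose at least $\gamma$, and $m$ can recover this loss only by amplifying the errors to constant size. The next theorem shows that this order of amplification is enough.

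\begin{theorem}[Threshold]
\label{thm:threshold}
Let $d\ge3$. Suppose that \eqref{eq:neg} holds and that $\nabla\ZKL\ne0$ almost everywhere. Let $s_i^\epsilon=\nabla\log p_i+\epsilon e^{-\|x\|^2}\pi_i$ and $R=R(\epsilon)$. For almost every $\pi$, as $\epsilon\downarrow0$,
\begin{align*}
\limsup\V_R(s^\epsilon)&\le\KL-\gamma&&\text{if }\epsilon R\to0,\\
\lim\V_R(s^\epsilon)&=\KL&&\text{if }\epsilon R\to\infty.
\end{align*}
\end{theorem}
\seeapp

\subsection{Dimensions One and Two}

\begin{theorem}[Stable Gap]
\label{thm:plane}
Let $d\in\{1,2\}$. There are $P_\infty,P_1$ and $\epsilon,\gamma'>0$ such that $\V(s)\le\KL-\gamma'$ for every $s$ whose errors satisfy
\[
\|\Delta_i(x)\|+\|\nabla\Delta_i(x)\|\le\frac{\epsilon}{1+\|x\|^2}\qquad\text{for all }x\in\R^d.
\]
\end{theorem}
\seeapp

These errors include $e^{-\|x\|^2}\pi_i$ for all small $\pi$. In dimension three or more, almost all such errors close the gap, by Theorems~\ref{thm:range} and~\ref{thm:optimal}. The condition $d\ge3$ is therefore sharp.

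\section{A Gaussian Example}
\label{sec:example}

Let $P_\infty=\mathcal N(0,\frac14I)$ and $P_1=\mathcal N(0,I)$. For $d=1$, this is the counterexample of \citet[Theorem~5.3]{mbt}. Writing $t=\|x\|^2$, we have $\ZKL=\frac32t-d\log2$. The function $\sqrt{p_\infty p_1}$ is proportional to the density of $\mathcal N(0,\frac25I)$, under which $\ZKL$ has mean $d(\frac35-\log2)<0$. By Theorem~\ref{thm:gap}, exact scores fall strictly short of the optimal rate in every dimension.

Now let $d$ be even, let $S$ be a skew-symmetric orthogonal matrix, and add the same small rotation to both scores:
\[
s_\infty=-4x+\epsilon Sx,\qquad s_1=-x+\epsilon Sx.
\]
Define
\[
\rho_0=\frac{\log2}3,\qquad\rho_1=\frac{5\log2-3}{6(d+2)}>0,\qquad\rho=\rho_0+\rho_1t,\qquad
m=\sqrt\rho\,I+\frac{5\rho_1}{2\epsilon\sqrt\rho}\,Sxx^T.
\]
Since $x\cdot Sx=0$, we have $m^Tx=\sqrt\rho\,x$ and $mm^Tx=\rho x+\frac{5\rho_1}{2\epsilon}\,t\,Sx$. Here $a=-3x$ and $b=-\frac52x+\epsilon Sx$, so \eqref{eq:flux} gives
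\[
Z_m=-3\Big[d\rho+2\rho_1t-\tfrac52\rho t+\tfrac52\rho_1t^2\Big]
=-3d\rho_0-3\Big[(d+2)\rho_1-\tfrac52\rho_0\Big]t=\ZKL.
\]
This $m$ is smooth and invertible. It grows linearly, so it is admissible. It recovers the LLR for every $\epsilon\ne0$, and its size is of order $1/\epsilon$. The example includes $d=2$, so the gap of Theorem~\ref{thm:plane} is not present for every planar pair.

\section{Conclusion}

We have determined the best rate of diffusion-based detection with generic score estimates in dimension at least three. It is the rate of the LLR, whatever the accuracy of the estimates. Training an unrestricted $m$ on such estimates thus amounts, at the population level, to training an unrestricted statistic. The constraints that hold for exact scores, including the signs of the drifts, are no longer automatic. We have also located the size $1/\epsilon$ at which $m$ can exploit errors of size $\epsilon$. The limiting rate when $\epsilon R$ tends to a positive constant remains open, as does the sample complexity of learning $m$.

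\appendix
\section{Proofs of Theorems and Lemmas}
\label{app}

Four auxiliary lemmas come first. The results of the main text then follow in order.

\begin{lemma}
\label{lem:skew}
For a smooth vector field $u$ and a smooth skew-symmetric field $M$, we have $\T_u\K_uM=\langle\Omega_u,M\rangle$. If $Ma=0$, then also $a\cdot\K_uM=\langle\Omega_a,M\rangle$.
\end{lemma}
\begin{proof}
The first identity is the usual formula for the curvature of a connection. By skew-symmetry,
\[
\T_u\K_uM=\sum_{i<j}[\partial_i+u_i,\partial_j+u_j]M_{ij}=\sum_{i<j}(\partial_iu_j-\partial_ju_i)M_{ij}.
\]
If $Ma=0$, then $\sum_ia_iM_{ij}=0$ for every $j$. Hence
\[
a\cdot\K_uM=\sum_{i,j}a_i\partial_jM_{ij}=-\sum_{i,j}(\partial_ja_i)M_{ij}=\langle\Omega_a,M\rangle.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:approx}
Let $U$ be an open set whose complement has measure zero, and let $\delta>0$. There is $f\in C_c^\infty(U)$ with $\E_1[f]>\KL-\delta$ and $\E_\infty[e^f]=1$. There is also such an $f$ with $\E_\infty[e^f]<1$ in place of the equality.
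\end{lemma}
\begin{proof}
Choose $\chi_n\in C_c^\infty(U)$ with values in $[0,1]$, equal to one on compact sets that increase to $U$. Let $f_{n,t}=\chi_n(\ZKL-t)$. Since $e^{f_{n,t}}\le1+e^{\ZKL-t}$, dominated convergence gives $\E_\infty[e^{f_{n,t}}]\to e^{-t}$. Similarly $\E_1[f_{n,t}]\to\KL-t$, uniformly for $|t|\le\delta/2$. For large $n$, the continuous function $t\mapsto\E_\infty[e^{f_{n,t}}]$ is thus above one at $-\delta/2$, below one at $\delta/2$, and equal to one in between.
\end{proof}

\begin{lemma}
\label{lem:brackets}
Let $d\ge3$, let $U=\R^d\setminus\Sigma$, and let $J$ denote the Jacobian of $a$.
\begin{enumerate}
\item[(a)] For almost every $\pi$ in \eqref{eq:perturb}, the matrices $J$ and $J+J^T$ are invertible on $\Sigma$, and there is a linear differential operator $\mathcal L$ on $U$ such that
\[
a\cdot\mathcal L\varphi=0\quad\text{and}\quad\T_b\mathcal L\varphi=\varphi\qquad\text{for all }\varphi\in C^\infty(U).
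\]
If $s^0$ and $\omega$ are rational, then $\Sigma$ is finite, and $1/\|a\|$ and the coefficients of $\mathcal L$ have polynomial growth at infinity.
\item[(b)] Suppose that only one estimate is perturbed. For almost every choice of its polynomial, $\Sigma$ is discrete, and every $\varphi\in C_c^\infty(U)$ with $\int\varphi=0$ equals $\nabla\cdot u$ for some $u\in C_c^\infty(U;\R^d)$ with $a\cdot u=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Counting dimensions.} Let $r=d+2$. The $r$-jet of $(a,b)$ at $x$ is the list of its partial derivatives of order at most $r$. For each $x$, the map from $\pi$ to this jet is an affine isomorphism, because $\omega(x)>0$, and it depends smoothly on $x$. Let $E$ be a finite union of submanifolds of the jet space, each of codimension greater than $d$. The pairs $(x,\pi)$ whose jet lies in $E$ form a finite union of submanifolds, each of smaller dimension than the space of $\pi$. Their projection to that space is null. So for almost every $\pi$, the jet avoids $E$ at every $x$.

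The algebraic set $\{a=0,\ \det J\det(J+J^T)=0\}$ has codimension at least $d+1$. This proves the first claim of (a), and it implies that $\Sigma$ is discrete.

\emph{Commutators.} Let $U_l=\{a_l\ne0\}$. We work on $U_3$; the other sets are treated by permuting coordinates. Let $\mathcal M$ be the set of operators $\T_b\circ D$, where $D$ is a linear differential operator taking functions to vector fields orthogonal to $a$. The set $\mathcal M$ is closed under sums and under composition on the right with any scalar differential operator. It is therefore closed under commutators.

For $j\ne3$, let $\alpha_j=a_j/a_3$ and $\beta_j=b_j-\alpha_jb_3$. Write $B(\xi,\eta)\varphi=-\partial_3(\xi\varphi)+\eta\varphi$. Since $\e_j-\alpha_j\e_3$ is orthogonal to $a$, the set $\mathcal M$ contains
\[
L_j\varphi=\T_b\big(\varphi\,(\e_j-\alpha_j\e_3)\big)=\partial_j\varphi+B(\alpha_j,\beta_j)\varphi.
\]
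Direct computation gives $[L_1,\partial_2]=-B(\partial_2\alpha_1,\partial_2\beta_1)$ and
\[
[L_1,B(\xi,\eta)]=B\big(\partial_1\xi-\alpha_1\partial_3\xi+\xi\partial_3\alpha_1,\ \ \partial_1\eta-\alpha_1\partial_3\eta+\xi\partial_3\beta_1\big).
\]
Define $B_1=[L_1,L_2]$ and $B_{k+1}=[L_1,B_k]$, all of which lie in $\mathcal M$. By induction, $B_k=B(\xi_k,\eta_k)$, where
\[
\xi_k=\partial_1^k\alpha_2+\cdots,\qquad\eta_k=\partial_1^k\beta_2+\cdots.
\]
The omitted terms are polynomials in the derivatives of $\alpha_1,\alpha_2,\beta_1,\beta_2$ of order at most $k$, other than the two displayed.

\emph{Generic rank.} Where $a_3\neq0$, the jets of $a_3$, $b_3$ and all the $\alpha_j,\beta_j$ are coordinates on the jet space. Replacing $(\partial_1^k\alpha_2,\partial_1^k\beta_2)$ by $(\xi_k,\eta_k)$ for $1\le k\le r$ is a triangular change of coordinates. Let $\Xi$ be the $2\times r$ matrix with columns $(\xi_k,\eta_k)^T$. The jets for which $\Xi$ has rank one, and those for which it has rank zero, form submanifolds of codimension $r-1$ and $2r$. Both codimensions exceed $d$. So for almost every $\pi$, the rank is two throughout $U_3$.

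Let $\kappa=\Xi^T(\Xi\Xi^T)^{-1}(0,1)^T$. Then $\sum_kB_k(\kappa_k\varphi)=B(0,1)\varphi=\varphi$, so $\mathcal M$ contains the identity. This gives an operator $\mathcal L_l$ with the required properties on each $U_l$. Choose a partition of unity $\chi_1,\dots,\chi_d$ on $U$ in which $\chi_l$ is a smooth function of $a/\|a\|$, supported in $\{a_l^2\ge\|a\|^2/(2d)\}$. Set $\mathcal L\varphi=\sum_l\mathcal L_l(\chi_l\varphi)$.

\emph{Growth.} In the rational case $\Sigma$ is discrete and semialgebraic, hence finite. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth \citep[Proposition~2.6.2]{bcr}. Outside an open ball containing $\Sigma$, this applies to $1/\|a\|$, and to the coefficients of $\mathcal L_l$ on $\{a_l^2\ge\|a\|^2/(2d)\}$. The derivatives of $\chi_l$ then have polynomial growth as well. This proves (a).

\emph{Part (b).} The polynomial still parametrizes the jets of $a$, so $\Sigma$ is discrete for almost every choice. Repeat the argument with $b$ replaced by $0$, so that $\T_b$ is the divergence and all $\beta_j,\eta_k$ vanish. The condition $\xi_1=\dots=\xi_r=0$ has codimension $r>d$, so generically it never holds. With $\kappa=-\xi/\|\xi\|^2$ we get $\sum_kB_k(\kappa_k\varphi)=\partial_3\varphi$. Hence $\mathcal M$ contains $\partial_3$, and also $\partial_j=L_j+\partial_3\circ\alpha_j$ for $j\neq3$.

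The set $U$ is connected. Its top-degree de Rham cohomology with compact supports is therefore $\R$ \citep[\S5]{botttu}. That is, $\int\varphi=0$ implies $\varphi=\nabla\cdot y$ for some $y\in C_c^\infty(U;\R^d)$. In the sum $\varphi=\sum_{l,j}\partial_j(\chi_ly_j)$, each term is the divergence of a field orthogonal to $a$ with compact support in $U_l$.
\end{proof}

\begin{lemma}
\label{lem:dual}
For a positive integrable $\psi$ with $\psi\log(\psi/p_\infty)$ integrable, let
\[
\Phi(\psi)=\int\psi\log\frac{\psi}{p_\infty\int\psi}.
\]
\begin{enumerate}
\item[(a)] If $\E_\infty[e^Z]\le1$ and $\psi Z$ is integrable, then $\int\psi Z\le\Phi(\psi)$.
\item[(b)] Under \eqref{eq:neg}, there are $t\in(0,\frac14]$ and $\mu,\gamma>0$ such that $q=p_\infty^{1/2-t}p_1^{1/2+t}$ satisfies $\Phi(p_1+\mu q)=\KL-\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Donsker--Varadhan inequality. Jensen's inequality for the density $\psi/\int\psi$ gives $\int\psi Z-\Phi(\psi)\le(\int\psi)\log\E_\infty[e^Z]$.

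For $0\le t\le\frac14$ we have $q\le p_\infty+p_1$ and $q|\ZKL|\le2(p_\infty+p_1)$. By \eqref{eq:neg} and dominated convergence, we can fix $t>0$ with $\int q\ZKL<0$. With $Q=\int q$,
\[
\Phi(p_1+\mu q)-\KL=\mu\int q\ZKL+\int(p_1+\mu q)\log\Big(1+\frac{\mu q}{p_1}\Big)-(1+\mu Q)\log(1+\mu Q).
\]
Divide by $\mu$ and let $\mu\downarrow0$. The second integrand then tends to $q$, and it is dominated by $q(2+|\ZKL|)$. The right side tends to $\int q\ZKL+Q-Q<0$, so any small $\mu$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $h=ke^{-2/\chi}$, extended by zero, and let $v=\mathcal R(f,h)$. Define $m=v/\sqrt h$ where $\chi>0$, and $m=0$ elsewhere. The term $\mathcal R(f,0)/\sqrt h$ is smooth, because it is supported in the support of $f$. The term $\mathcal R(0,h)/\sqrt h$ is a finite sum of smooth multiples of $\chi^{-j}e^{-1/\chi}$, each of which extends smoothly by zero. So $m$ is smooth. We have $v=\sqrt h\,m$ and $m^Ta=\sqrt h$ everywhere. Thus $mm^Ta=v$, and \eqref{eq:flux} completes the proof.
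\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
In (a), we have $Wa=0$ and $\langle\Omega_a,W\rangle=1$. Lemma~\ref{lem:skew} gives
\[
a\cdot\K_b(\varphi W)=\varphi,\qquad\T_b\K_b(\varphi W)=\lambda\varphi,\qquad\T_gu=f-\lambda h
\]
for every smooth $\varphi$. Hence $v=\mathcal R(f,h)$ satisfies $a\cdot v=h$ and
\[
\T_bv=(\T_gu+\lambda\,a\cdot u)+\lambda(h-a\cdot u)=f.
\]
In (b), let $W'=\Theta_b/|\Theta_b|^2$. Lemma~\ref{lem:skew} now gives $a\cdot\K_b(\varphi W')=0$ and $\T_b\K_b(\varphi W')=\varphi$. Take $u=ha/\|a\|^2$ and $\mathcal R(f,h)=u+\K_b((f-\T_bu)W')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The identity in (ii) reads $\nabla\log q=b-\lambda a$.

\emph{The alternatives are exclusive.} Suppose that both hold. Choose a ball $N$ on which $s$ is flexible, (ii) holds, and $\lambda$ is nonnegative throughout or nonpositive throughout. For every smooth $m$ with compact support in $N$, equation \eqref{eq:div} gives $\int qZ_m=\int q\lambda H_m$. These integrals cannot take both signs. But Lemma~\ref{lem:realize} realizes both a nonnegative bump function and its negative with such $m$, a contradiction.

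\emph{One alternative holds.} Let $Q=\|a\|^8|\Theta_a|^2$, and let $F=Q^3\Omega_g$ with $g$ as in \eqref{eq:g}. The expressions $\|a\|^4\Theta_a$, $\|a\|^4\Theta_b$, $Q$ and $Q^2\Omega_g$ are polynomials in $a$, $b$ and their derivatives. They therefore extend analytically to $\R^d$, and so does $F$. The hypotheses of Lemma~\ref{lem:explicit}(a) hold exactly where $F\ne0$. Recall that an analytic function is either identically zero or nonzero almost everywhere. There are four cases.
\begin{itemize}
\item If $F\not\equiv0$, Lemma~\ref{lem:explicit}(a) gives (i).
\item If $F\equiv0$ and $Q\not\equiv0$, then $\Omega_g=0$ on a ball. There $g=b-\lambda a$ is a gradient, which gives (ii).
\item If $Q\equiv0$ and $\|a\|^4\Theta_b\not\equiv0$, Lemma~\ref{lem:explicit}(b) gives (i).
\item Otherwise $\Theta_a=\Theta_b=0$ near a point where $a\neq0$. Since $\Theta_a=0$, the Frobenius theorem gives coordinates $y$ on a cube in which the slices $y_d=\text{const}$ are tangent to $a^\perp$. Since $\Theta_b=0$, the form $b\cdot dx$ is closed on each slice. Let $\log q(y)$ be its integral along the slice from $(0,\dots,0,y_d)$ to $y$. Then $b-\nabla\log q$ is parallel to $a$, which gives (ii).\qedhere
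\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
The function $F$ of the preceding proof is jointly analytic in the weights $\theta$ and in $x$. The pair is flexible whenever $F(\theta,0)\ne0$. For the first claim, it suffices to find one $\theta^*$ with $F(\theta^*,0)\ne0$.

Let $\sigma$ be the activation. Choose $z$ with $\sigma'(z)\sigma''(z)\ne0$, and let $\psi(y)=(\sigma(z+y)-\sigma(z))/\sigma'(z)$. With $L$ hidden layers, a single path of neurons computes the $L$-fold composition $\phi=\psi\circ\dots\circ\psi$. It satisfies $\phi'(0)=1$ and $\phi''(0)=L\psi''(0)\ne0$. Choose $\theta^*$ so that
\[
s_\infty=\phi(x_1)\e_2+\tfrac12\e_3,\qquad s_1=\phi(-x_1)\e_2-\tfrac12\e_3.
\]
Then $a=\alpha(x_1)\e_2+\e_3$ and $b=\beta(x_1)\e_2$, where $\alpha'(0)=2$, $\beta'(0)=0$ and $\beta''(0)=\phi''(0)$. With $E=\e_1\e_2^T-\e_2\e_1^T$, we have $\Omega_a=\alpha'E$ and $\Omega_b=\beta'E$. Also $\Pi E\Pi\ne0$, since $\e_1,\e_2,a$ are linearly independent. Near the origin we therefore have $\Theta_a\ne0$ and $\lambda=\beta'/\alpha'$. Finally, $(\Omega_g)_{13}(0)=-\lambda'(0)=-\phi''(0)/2\ne0$.

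After a fixed number of gradient steps, the weights are an analytic function $G(\theta,\eta)$ of the initial weights $\theta$ and the step size $\eta\in\R$. Since $G(\theta,0)=\theta$, the analytic function $F(G(\theta,\eta),0)$ is nonzero at $(\theta^*,0)$. It is therefore nonzero almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Fix $\pi$ as in Lemma~\ref{lem:brackets}(a). For (i), take $u=ha/\|a\|^2$ and $\mathcal R(f,h)=u+\mathcal L(f-\T_bu)$.

\emph{Necessity in (ii).} At $x_0\in\Sigma$ we have $Z_m(x_0)=\operatorname{tr}(mm^TJ)$. Since $J+J^T$ is invertible, it is definite or has eigenvalues of both signs. As $A$ ranges over positive definite matrices, $\operatorname{tr}(AJ)$ thus ranges over $(0,\infty)$ if $x_0\in\Sigma_+$, over $(-\infty,0)$ if $x_0\in\Sigma_-$, and over $\R$ otherwise.

\emph{Solution near $\Sigma$.} Suppose that the sign conditions hold, and let $x_0\in\Sigma$. Choose a constant positive definite $A_0$ with $\operatorname{tr}(A_0J(x_0))=f(x_0)$. Then $f-\T_b(A_0a)$ vanishes at $x_0$. Solve the linear ordinary differential equation
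\[
\partial_1\psi+b_1\psi=f-\T_b(A_0a),
\]
with $\psi=0$ on the hyperplane through $x_0$ orthogonal to $\e_1$. Both $\psi$ and $\nabla\psi$ vanish at $x_0$. The components of $a$ are local coordinates at $x_0$, so Taylor's theorem gives $\psi=a^TGa$ near $x_0$, for a smooth symmetric matrix field $G$. Let
\[
A_1=\e_1(Ga)^T+(Ga)\e_1^T-a_1G.
\]
This matrix is symmetric, vanishes at $x_0$, and satisfies $A_1a=\psi\e_1$. Near $x_0$, the matrix $A_0+A_1$ is therefore positive definite, and $\T_b((A_0+A_1)a)=f$.

\emph{Global solution.} Use a partition of unity to join these local solutions to the identity matrix. This gives a smooth positive definite $A$ on $\R^d$ for which $\varphi=f-\T_b(Aa)$ vanishes near $\Sigma$. The field $u=\mathcal L\varphi$ also vanishes near $\Sigma$, so
\[
m=\Big(I+\frac{ua^T}{a^TAa}\Big)A^{1/2}
\]
extends smoothly to $\R^d$. Since $a\cdot u=0$, the first factor has determinant one, and $m^Ta=A^{1/2}a$. Hence $mm^Ta=Aa+u$, and $Z_m=\T_b(Aa)+\varphi=f$.

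Under the hypotheses of (iii), $\Sigma$ is finite and we may take $A=I$ outside a compact set. The growth bounds of Lemma~\ref{lem:brackets}(a) then apply to $u$ and $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The upper bound on $\V(s)$ is Lemma~\ref{lem:dual}(a) with $\psi=p_1$. For the lower bound, take $f$ from Lemma~\ref{lem:approx} and realize it by Lemma~\ref{lem:realize}. For the second identity, apply Lemmas~\ref{lem:approx} and~\ref{lem:dual}(a) with $P_\infty,P_1$ interchanged, and realize $-f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix a polynomial as in Lemma~\ref{lem:brackets}(b), and let $U=\R^d\setminus\Sigma$. Let $p$ be the density whose score is exact. Then $b=\nabla\log p+\sigma a/2$, where $\sigma=-1$ if $p=p_\infty$ and $\sigma=1$ if $p=p_1$. For any smooth vector field $y$,
\begin{equation}
\label{eq:one}
p\,\T_by=\nabla\cdot(py)+\tfrac\sigma2\,p\,a\cdot y.
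\end{equation}

Let $0<\delta<\KL$, and take $f$ from Lemma~\ref{lem:approx} with $\E_\infty[e^f]<1$. Then $\E_1[f]>0$, and $\E_\infty[f]<0$ by Jensen's inequality. So $\sigma\int pf>0$, and we can choose a nonnegative $\rho\in C_c^\infty(U)$ with $\frac\sigma2\int p\rho\|a\|^2=\int pf$. By \eqref{eq:one}, the function $p(f-\T_b(\rho a))$ has integral zero. Write it as $\nabla\cdot u$ using Lemma~\ref{lem:brackets}(b). By \eqref{eq:one} again, $v=\rho a+u/p$ satisfies $\T_bv=f$ and $a\cdot v\ge0$.

Let $\chi\in C_c^\infty(U)$ be nonnegative and equal to one near the support of $v$. For $\eta>0$, define
\[
m=\frac{v+\eta\chi^2a}{\sqrt{a\cdot v+\eta\chi^2\|a\|^2}}
\]
where $\chi>0$, and $m=0$ elsewhere. In $U$, off the support of $v$, this equals $\sqrt\eta\,\chi a/\|a\|$. So $m$ is smooth and compactly supported. Its statistic $Z_m=f+\eta\T_b(\chi^2a)$ tends uniformly to $f$ as $\eta\downarrow0$. Thus $\V(s)\ge\KL-\delta$.
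\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For (i), we construct accurate estimates with $\Sigma_+=\Sigma_-=\emptyset$. By Lemma~\ref{lem:brackets}(a), a uniformly small perturbation of the exact scores makes $\Sigma$ discrete and $J$ invertible on $\Sigma$.

At each $x_0\in\Sigma$, choose $z\ne0$ and $y\perp z$ such that $y$ and $J^Tz$ are linearly independent. This is possible because $d\ge3$. The symmetric part of $yz^TJ$ has eigenvalues of both signs. After we enlarge $y$, so does the symmetric part of $(I+yz^T)J$. Alter $s_1$ so that $a$ becomes $(I+\chi yz^T)a$, where $\chi$ is a bump function with values in $[0,1]$, equal to one near $x_0$. This matrix is invertible, so $\Sigma$ is unchanged. Since $a(x_0)=0$, the alteration is uniformly small if the bump functions have small disjoint supports.

The pair $(a,J)$ now avoids, at every $x$, the closed set on which $a=0$ and $J+J^T$ is semidefinite. Take these estimates as $s^0$. A partition of unity gives a smooth $\omega>0$ with $\omega+\|\nabla\omega\|$ below any prescribed positive continuous function. We may therefore choose $\omega$ so that, for all $\pi$ in the unit ball, the closed set is still avoided and the errors are still uniformly below $\epsilon$. Theorem~\ref{thm:range}(ii) now gives (i).

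In (ii), $\ZKL$ is quadratic with an invertible Hessian, so it has one critical point $x_*$. The perturbation and its Jacobian tend uniformly to zero with $\pi$. For small $\pi$, every point of $\Sigma$ is thus close to $x_*$, and $J$ is close to $-\nabla^2\ZKL$. If $\Sigma_+\ne\emptyset$, then $x_*$ is the global maximizer of $\ZKL$. The maximum is positive because $P_1\neq P_\infty$, so $\ZKL>0$ on $\Sigma_+$. Likewise $\ZKL<0$ on $\Sigma_-$. Theorem~\ref{thm:range} gives an $m$ of polynomial growth with $Z_m=\ZKL$, and such an $m$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume that the sum in the bound is finite. Take $t,\mu,\gamma,q$ from Lemma~\ref{lem:dual}(b), and let $\bar\Delta=(\frac12-t)\Delta_\infty+(\frac12+t)\Delta_1$. Then
\begin{equation}
\label{eq:bq}
b-\nabla\log q=ta+\bar\Delta.
\end{equation}
With $v=mm^Ta$, equation \eqref{eq:div} becomes
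\[
\nabla\cdot(qv)=q\big[Z_m-t\|m^Ta\|^2-(m^T\bar\Delta)\cdot(m^Ta)\big].
\]
Since $q\le p_\infty+p_1$, admissibility makes $qv$ and each term on the right integrable. If a $C^1$ field and its divergence are integrable, the divergence has integral zero, as one sees by inserting cutoffs $\chi(x/n)$. Completing the square, we obtain
\[
\int qZ_m=\int q\big[t\|m^Ta\|^2+(m^T\bar\Delta)\cdot(m^Ta)\big]
\ge-\frac1{4t}\int q\|m^T\bar\Delta\|^2\ge-\frac1{4t}\sum_{i,j}\E_j\big[\|m^T\Delta_i\|^2\big].
\]
Lemma~\ref{lem:dual} gives $\E_1[Z_m]+\mu\int qZ_m\le\KL-\gamma$. The theorem follows with $C=\mu/(4t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The errors are uniformly $O(\epsilon)$, so the first claim follows from Theorem~\ref{thm:gap}. For the second, write $a=a^0+\epsilon\bar a$ and $b=b^0+\epsilon\bar b$. The fields $a^0=-\nabla\ZKL$ and $b^0$ are gradients, so $\Omega_a=\epsilon\Omega_{\bar a}$ and $\Omega_b=\epsilon\Omega_{\bar b}$. The quantities in \eqref{eq:g} become
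\[
\epsilon W=\frac{\Pi\Omega_{\bar a}\Pi}{|\Pi\Omega_{\bar a}\Pi|^2},\qquad\lambda=\langle\Omega_{\bar b},\epsilon W\rangle,\qquad g=b-\lambda a.
\]
Let $\Pi_0$ be the projection onto $(a^0)^\perp$. Where $a^0\ne0$ and $\Pi_0\Omega_{\bar a}\Pi_0\ne0$, these three quantities extend smoothly in $(\epsilon,x)$ to $\epsilon=0$. Call their values there $W_0,\lambda_0,g_0$. The matrix $\Omega_{g_0}=a^0(\nabla\lambda_0)^T-\nabla\lambda_0(a^0)^T$ is nonzero exactly when $\Pi_0\nabla\lambda_0\ne0$. Let
\[
U=\{x:\ a^0\ne0,\ \ \Pi_0\Omega_{\bar a}\Pi_0\ne0,\ \ \Pi_0\nabla\lambda_0\ne0\}.
\]

\emph{The open set $U$ has full measure.} Fix $x$ with $a^0(x)\ne0$. The fields $\bar a$ and $\bar b$ range independently over linear spaces, and their $2$-jets at $x$ are arbitrary. The map $\bar a\mapsto\Pi_0\Omega_{\bar a}\Pi_0(x)$ is linear, and it is nonzero because $d\ge3$. Fix $\bar a$ outside its kernel. The map $\bar b\mapsto\Pi_0\nabla\lambda_0(x)$ is then linear.

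To see that this second map is nonzero, choose $y,z\perp a^0(x)$ with $y^TW_0(x)z\ne0$. Give $\bar b$ the same $2$-jet at $x$ as $x'\mapsto\frac12(y\cdot(x'-x))^2z$. Then
\[
\Omega_{\bar b}(x')=\big(y\cdot(x'-x)\big)(yz^T-zy^T)+O(\|x'-x\|^2),
\]
so $\nabla\lambda_0(x)=(y^TW_0(x)z)\,y$. Hence $x\in U$ for almost every $\pi$. By Fubini's theorem, for almost every $\pi$ the complement of $U$ is null.

\emph{The size of $m$.} Given $\delta>0$, take $f\in C_c^\infty(U)$ from Lemma~\ref{lem:approx}, and fix $\chi$ as in Lemma~\ref{lem:realize}. For small $\epsilon>0$, Lemma~\ref{lem:explicit}(a) applies near the support of $\chi$. By \eqref{eq:R}, the coefficients of $\epsilon\mathcal R$ stay bounded on that support as $\epsilon\downarrow0$. The construction in Lemma~\ref{lem:realize}, with $k=1$, therefore gives $Z_m=f$ and $\sup\|m\|\le C_\delta/\epsilon$, where $C_\delta$ does not depend on $\epsilon$. Thus $\V_R(s^\epsilon)>\KL-\delta$ once $\epsilon$ is small and $\epsilon R\ge C_\delta$.
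\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $p_\infty=\exp(-2x_1-e^{-x_1})$ and $p_1=\exp(-x_1-e^{-x_1})$. If $d=2$, multiply both by the standard normal density in $x_2$. Then $\ZKL=x_1$, and the integral in \eqref{eq:neg} equals $-\Gamma'(3/2)<0$. Take $t,\mu,\gamma,q,\bar\Delta$ as in the proof of Theorem~\ref{thm:gap}. We have $a=-\e_1+\Delta_\infty-\Delta_1$, so $a_1=-1+O(\epsilon)$. All bounds below are uniform in $x$ and in the errors.

We claim that there are smooth functions $\zeta$ and $\nu$, both $O(\epsilon)$, with
\[
\bar\Delta-\nabla\zeta=\nu a.
\]
If $d=1$, take $\zeta=0$ and $\nu=\bar\Delta/a$. If $d=2$, let $\alpha=-a_2/a_1$, so that $Y=(\alpha,1)^T$ spans $a^\perp$, and let $\varphi=Y\cdot\bar\Delta$. The functions $\alpha,\varphi,\partial_1\alpha,\partial_1\varphi$ are all $O(\epsilon/(1+x_2^2))$. The characteristic curves $dx_1/dx_2=\alpha$ exist for all $x_2$ and fill the plane. Integrating along them solves
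\[
\partial_2\zeta+\alpha\partial_1\zeta=\varphi,\qquad\zeta(x_1,0)=0.
\]
Along a characteristic, $\zeta$ has derivative $\varphi$, and $\partial_1\zeta$ has derivative $\partial_1\varphi-(\partial_1\alpha)\partial_1\zeta$. Both vanish at $x_2=0$. Gronwall's inequality gives $|\zeta|+|\partial_1\zeta|=O(\epsilon)$. The field $\bar\Delta-\nabla\zeta$ is orthogonal to $Y$, so it equals $\nu a$ for some $\nu$. Its first component shows that $\nu=O(\epsilon)$. This proves the claim.

Let $\tilde q=qe^\zeta$. By \eqref{eq:bq}, $b-\nabla\log\tilde q=(t+\nu)a$. For small $\epsilon$ and any admissible $m$, integrating \eqref{eq:div} gives
\[
\int\tilde qZ_m=\int\tilde q\,(t+\nu)H_m\ge0.
\]
If also $\E_\infty[e^{Z_m}]\le1$, Lemma~\ref{lem:dual}(a) gives $\E_1[Z_m]\le\Phi(p_1+\mu\tilde q)$. The ratio of $p_1+\mu\tilde q$ to $p_1+\mu q$ is $1+O(\epsilon)$. Hence $\Phi(p_1+\mu\tilde q)=\KL-\gamma+O(\epsilon)$, and the theorem holds with $\gamma'=\gamma/2$ for small $\epsilon$.
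\end{proof}

\end{document}
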